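\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{discussion}[theorem]{Discussion}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\USA}{\mathit{USA}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title[The Representation Theorem for Convex Expectations]{A Short Proof of the Representation Theorem \\ for Convex Expectations on Path Space}
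\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Criens and Kupper proved that time-consistent convex expectations on path space correspond one-to-one to penalty functions with a cocycle property. They deduced this from two theorems of Bartl on conditional nonlinear expectations. We give a short proof from textbook facts. It uses one static duality, proved on a compactification of the path space, and one formula for the conjugate of a composition. No measurable selection, minimax theorem or tightness estimate is needed. The proof also shows that the Borel measurability condition in the original definitions can be deleted on both sides of the equivalence.

\smallskip\noindent
\emph{Key words:} Convex expectation, penalty function, tower property, convex duality, path space

\smallskip\noindent
\emph{AMS 2020 Subject Classification:} Primary 46N10; 60G65 Secondary 28A05; 93E20
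\end{abstract}

\maketitle

\section{Introduction}

For a probability measure \(P_0\), the entropic expectation has the dual description
\[
\log E^{P_0}\big[e^{\varphi}\big] = \sup_P \Big( E^P[\varphi] - H(P \mid P_0) \Big),
\]
where \(H\) is the relative entropy. Its conditional versions satisfy the tower property, and the dual form of that property is the chain rule for \(H\). Criens and Kupper \cite[Theorem~2.6]{CK} showed that this picture persists on path space when there is no reference measure. Under suitable continuity and measurability conditions, the convex expectations with the tower property are exactly the maps
\[
\cE_t(\varphi)(\omega) = \sup_P \Big( E^P[\varphi] - \alpha(t,\omega,P) \Big)
\]
whose penalty \(\alpha\) obeys a chain rule, known as the cocycle property. The formula holds for every path \(\omega\) and every bounded upper semianalytic function \(\varphi\).

\smallskip
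Our \emph{main contribution} is a short and self-contained proof of this theorem. The plan is to compare \(\cE_t\) and \(\cE_t \circ \cE_s\) through their convex conjugates. Two obstacles stand in the way, and each is removed by a simple observation.

First, \(\cE_t\circ\cE_s\) is not known beforehand to be continuous from above, so static duality does not apply to it. This is where measurable selection usually enters. However, static duality does apply to \(\varphi \mapsto E^Q[\cE_s(\varphi)]\) for each single measure \(Q\), and \(\cE_t\circ\cE_s\) is a supremum of such functionals, shifted by constants. Hence it is determined by its conjugate.

Second, to compute this conjugate one wants to test with \(f-\cE_s(f)\) for continuous \(f\). This function need not be upper semianalytic, a problem which does not arise in \cite{CK} because \(\cE_s(f)\) is assumed to be Borel. But a conjugate is evaluated at one measure \(P\) at a time, so we may replace \(\cE_s(f)\) by a Borel majorant that agrees with it \(P\)-almost surely.

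\smallskip
The second observation has an \emph{implication} for the statement itself: the Borel assumption is superfluous. In particular, the variant of the theorem with finite-dimensional test functions, which is treated separately in \cite{CK}, needs no further argument.

\smallskip
We turn to the \emph{related literature}. The proof in \cite{CK} is a reduction to Bartl's conditional representation theorem and to his characterization of the tower property \cite[Theorems~2.6 and~2.11]{Bartl}. These in turn rest on the functional form of Choquet's theorem from \cite{BCK}. That chain of arguments is the only earlier proof known to us, and we use none of its results. Recent work \cite{CHK} extends the static part of the theory to functionals that preserve only nonnegative constants. Under a reference measure, the equivalence of time consistency and the cocycle property is classical; see \cite{BN,CDK,FP}.

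\smallskip
Section~\ref{sec: setting} contains the definitions and the theorem. Its proof occupies Sections~\ref{sec: static} and~\ref{sec: tower}. Section~\ref{sec: related} compares it with the earlier one and records the origin of the ideas we borrow. An appendix, which the proof does not use, examines the measurability condition.

\section{Convex expectations and representation penalty functions}\label{sec: setting}

\subsection{The path space}
We adopt the setting of \cite{CK}. Given a Polish space \(E\), let \(\Omega\) be \(D(\bR;E)\) or \(C(\bR;E)\) with the Skorokhod \(J_1\) topology, and let \(X\) be the coordinate process. Then \(\Omega\) is Polish with Borel \(\sigma\)-field \(\cF=\sigma(X_r, r\in\bR)\). For a Polish space \(Y\), we write \(\fP(Y)\) for its Borel probability measures with the weak topology. For \(t\in\bR\), \(\omega\in\Omega\) and \(P\in\fP(\Omega)\), put
\[
\cF_t := \sigma(X_r, r\le t), \qquad \kappa_t(\omega) := \omega(\cdot\wedge t), \qquad \theta_t(\omega) := \omega(\cdot+t), \qquad P_t := P\circ\theta_t^{-1}.
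\]
The atom of \(\cF_t\) containing \(\omega\) is\footnote{In \cite{CK} the interval is printed as \([0,t]\). The atom is what is meant, since the set is used there in the role of the atom in \cite[Theorem~2.6]{Bartl}.} \([\omega]_t := \{\omega' \colon \omega'=\omega \text{ on } (-\infty,t]\}\), and \(P(\,\cdot\mid\cF_t)\) is an \(\cF_t\)-measurable regular conditional probability.

A set is \emph{\(\cG\)-analytic} if it results from the Souslin operation applied to sets in the \(\sigma\)-field \(\cG\). A function \(\varphi\) is \emph{upper \(\cG\)-semianalytic} if all sets \(\{\varphi\ge c\}\), or equivalently all sets \(\{\varphi>c\}\), are \(\cG\)-analytic. In that case \(-\varphi\) is \emph{lower \(\cG\)-semianalytic}. The bounded upper \(\cG\)-semianalytic functions on \(Y\) form the cone \(\USA_b(Y,\cG)\). We omit \(\cG\) when it is the Borel \(\sigma\)-field. The following facts are standard; see \cite[Sections~7.6 and~7.7]{BS} and \cite[Theorem~1.10.5]{Bog} for the first two.

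\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} The nonempty analytic subsets of a Polish space are the continuous images of \(\N^\N\). Analyticity is preserved by countable unions and intersections, and by Borel images and preimages. Consequently, upper semianalyticity is preserved by sums, countable suprema and infima, Borel substitutions, and suprema over one factor of a product of Polish spaces.
\item\label{A2} A \(\cG\)-analytic set lies in the completion of \(\cG\) under every probability measure on \(\cG\). For \(\varphi\in\USA_b(Y)\), the map \(P\mapsto E^P[\varphi]\) is upper semianalytic on \(\fP(Y)\).
\item\label{A3} (Galmarino's test.) Let \(Z\) be Polish. A function \(F\) on \(\Omega\times Z\) is upper \(\cF_t\otimes\cB(Z)\)-semianalytic if and only if it is upper semianalytic and \(F(\omega,z)=F(\kappa_t(\omega),z)\) for all \(\omega,z\).
\end{enumerate}
To see \ref{A3}, note that the sets equal to their preimage under \(\kappa_t\times\mathrm{id}\) are stable under complements and arbitrary unions, and include the generators of \(\cF_t\otimes\cB(Z)\). Conversely, taking this preimage turns a Borel Souslin scheme into one from \(\cF_t\otimes\cB(Z)\).

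\subsection{The representation theorem}
A functional \(\rho\colon\USA_b(Y)\to\bR\) is \emph{continuous from below} if \(\rho(\varphi_n)\to\rho(\varphi)\) whenever \(\varphi_n\nearrow\varphi\) in \(\USA_b(Y)\). It is \emph{continuous from above on \(C_b(Y)\)} if \(\rho(\varphi_n)\to\rho(\varphi)\) whenever \(C_b(Y)\ni\varphi_n\searrow\varphi\in\USA_b(Y)\). The next two definitions are those of \cite{CK}.

\begin{definition}
A \emph{convex expectation} is a map \(\cE\colon\USA_b(\Omega)\to\USA_b(\bR\times\Omega)\), with values denoted by \(\cE_t(\varphi)(\omega)\), such that for all \(t<s\) and \(\omega\in\Omega\):
\begin{enumerate}[label=\textup{(E\arabic*)}]
\item\label{E1} \(\cE_t\) takes values in \(\USA_b(\Omega,\cF_t)\).
\item\label{E2} \(\cE_t\) is the identity on \(\USA_b(\Omega,\cF_t)\).
\item\label{E3} \(\cE_t(\cdot)(\omega)\) is increasing.
\item\label{E4} \(\cE_t(\cdot)(\omega)\) is convex.
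\item\label{E5} \(\cE_t(\varphi)\) is \(\cF_t\)-measurable for each \(\varphi\in C_b(\Omega)\).
\item\label{E6} \(\cE_t\circ\cE_s=\cE_t\).
\item\label{E7} \(\cE_t(\cdot)(\omega)\) is continuous from below, and from above on \(C_b(\Omega)\).
\end{enumerate}
It is \emph{homogeneous} if \(\cE_t(\varphi)=\cE_0(\varphi\circ\theta_{-t})\circ\theta_t\) for all \(t\) and \(\varphi\). It has \emph{no fixed times of discontinuity} if \(\cE_t(\lambda\1_{\{X_s\ne X_{s-}\}})=0\) for all \(t<s\) and \(\lambda>0\).
\end{definition}

\begin{definition}
A \emph{representation penalty function} is a map \(\alpha\colon\bR\times\Omega\times\fP(\Omega)\to[0,\infty]\) such that for all \(t<s\), \(\omega\in\Omega\) and \(P\in\fP(\Omega)\):
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item\label{P1} \(\alpha\) is lower semianalytic.
\item\label{P2} \(\alpha(t,\cdot,\cdot)\) is lower \(\cF_t\otimes\cB(\fP(\Omega))\)-semianalytic.
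\item\label{P3} \(\alpha(t,\omega,\cdot)\) is convex.
\item\label{P4} \(\alpha(t,\omega,\cdot)\) has infimum zero.
\item\label{P5} The level sets \(\{\alpha(t,\omega,\cdot)\le c\}\), \(c\in\bR_+\), are compact.
\item\label{P6} If \(\alpha(t,\omega,P)<\infty\), then \(P([\omega]_t)=1\).
\item\label{P7} \(\sup_Q(E^Q[\varphi]-\alpha(t,\cdot,Q))\) is \(\cF_t\)-measurable for each \(\varphi\in C_b(\Omega)\).
\item\label{P8} The cocycle property holds:
\[
\alpha(t,\omega,P)=\sup_{\psi\in\USA_b(\Omega,\cF_s)}\,\inf_{Q\in\fP(\Omega)}\Big(E^P[\psi]-E^Q[\psi]+\alpha(t,\omega,Q)\Big)+E^P\big[\alpha(s,X,P(\,\cdot\mid\cF_s))\big].
\]
\end{enumerate}
It is \emph{homogeneous} if \(\alpha(t,\omega,P)=\alpha(0,\theta_t(\omega),P_t)\) for all \(t,\omega,P\). It has \emph{no fixed times of discontinuity} if \(P(X_s\ne X_{s-})=0\) whenever \(t<s\) and \(\alpha(t,\omega,P)<\infty\).
\end{definition}

\begin{theorem}\label{thm: main}
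The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] \(\cE\) is a convex expectation.
\item[\textup{(ii)}] For some representation penalty function \(\alpha\),
\begin{equation}\label{eq: rep}
\cE_t(\varphi)(\omega)=\sup_{P\in\fP(\Omega)}\Big(E^P[\varphi]-\alpha(t,\omega,P)\Big),\qquad t\in\bR,\ \omega\in\Omega,\ \varphi\in\USA_b(\Omega).
\end{equation}
\end{enumerate}
In this case \(\alpha\) is unique. Each of the properties ``homogeneous'' and ``no fixed times of discontinuity'' holds for \(\cE\) if and only if it holds for \(\alpha\). All of this remains true if \(C_b(\Omega)\) is replaced, in both \ref{E5} and \ref{P7}, by arbitrary sets \(\cH_t\subset\USA_b(\Omega)\), \(t\in\bR\).
\end{theorem}

\begin{discussion}
In \cite[Theorem~2.6]{CK}, the last assertion is made in the homogeneous case without fixed times of discontinuity, and with \(\cH_t\) equal to
\[
D_t:=\big\{g(X_{t_1},\dots,X_{t_n})\colon n\in\N,\ g\in C_b(E^n),\ t_1,\dots,t_n\in\mathbb{Q}\cap(t,\infty)\big\}.
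\]
Theorem~\ref{thm: main} allows \(\cH_t=\varnothing\), which deletes \ref{E5} and \ref{P7}. By Example~\ref{ex: non Borel}, this covers strictly more expectations.
\end{discussion}

\section{The static case}\label{sec: static}

Let \(Y\) be Polish. A \emph{static expectation} on \(Y\) is an increasing convex functional \(\rho\colon\USA_b(Y)\to\bR\) that preserves constants and is continuous from below, and from above on \(C_b(Y)\). Every \(E^P\) is an example. A \emph{static penalty} is a convex function \(a\colon\fP(Y)\to[0,\infty]\) with infimum zero and compact level sets. For any functional \(\rho\) on \(\USA_b(Y)\) and any function \(a\) on \(\fP(Y)\), define the conjugates
\[
\rho^*(P):=\sup_{\varphi\in\USA_b(Y)}\big(E^P[\varphi]-\rho(\varphi)\big),\qquad a^*(\varphi):=\sup_{P\in\fP(Y)}\big(E^P[\varphi]-a(P)\big).
\]
If \(\inf a=0\) and \(B\) is a Borel set, then \(a^*(\lambda\1_B)=\sup_P(\lambda P(B)-a(P))\) shows that
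\begin{equation}\label{eq: null}
a^*(\lambda\1_B)=0\ \text{ for all }\lambda>0\quad\Longleftrightarrow\quad P(B)=0\ \text{ whenever }a(P)<\infty.
\end{equation}

We begin with the classical capacitability argument. Recall that a bounded upper semicontinuous function on \(Y\) is the limit of a decreasing sequence in \(C_b(Y)\).

\begin{lemma}\label{lem: inner}
Let \(\rho\) be a static expectation on \(Y\), let \(\varphi\in\USA_b(Y)\) and let \(c<\rho(\varphi)\). Then \(\rho(u)\ge c\) for some bounded upper semicontinuous \(u\le\varphi\).
\end{lemma}

\begin{proof}
Put \(m:=\inf\varphi\). The set \(\{(y,r)\colon m\le r\le\varphi(y)\}\) is analytic, because \(r\le\varphi(y)\) means that every rational \(q\) satisfies \(r\le q\) or \(\varphi(y)\ge q\). So it is the range of a continuous map \((\pi,g)\colon\N^\N\to Y\times\bR\). For closed \(A\subset\N^\N\), set
\[
\varphi_A(y):=m\vee\sup\{g(z)\colon z\in A,\ \pi(z)=y\}.
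\]
For \(r\ge m\) we have \(\{\varphi_A>r\}=\pi(A\cap\{g>r\})\), so \(\varphi_A\in\USA_b(Y)\). Moreover, \(\varphi_{\N^\N}=\varphi\), and \(B_n\nearrow A\) implies \(\varphi_{B_n}\nearrow\varphi_A\). By continuity from below, we can therefore choose \(n_1,n_2,\dots\) successively such that
\[
\rho(\varphi_{A_k})>c,\qquad\text{where } A_k:=\{z\colon z_1\le n_1,\dots,z_k\le n_k\}.
\]
The set \(A:=\bigcap_kA_k\) is compact. Thus \(u:=\varphi_A\le\varphi\) is upper semicontinuous, as \(\{u\ge r\}=\pi(A\cap\{g\ge r\})\) is compact for \(r>m\).

Let \(f\in C_b(Y)\) satisfy \(f>u\) everywhere. The open set \(\{g<f\circ\pi\}\) contains the compact set \(A\). It then contains some \(A_k\), since in the usual metric of \(\N^\N\) every point of \(A_k\) is within \(2^{-k}\) of \(A\). Hence \(f\ge\varphi_{A_k}\) and \(\rho(f)>c\). Letting a sequence of such \(f\) decrease to \(u\) gives \(\rho(u)\ge c\).
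\end{proof}

From now on, fix a compact metric space \(K\) containing \(\Omega\) as a \(G_\delta\) subspace, for instance the Hilbert cube \cite[Theorem~4.14]{Kechris}, and a dense sequence \((f_n)_{n\in\N}\) in \(C(K)\). We use the same symbol for a function on \(K\) and its restriction to \(\Omega\). By the portmanteau theorem, \(\fP(\Omega)\) is the topological subspace \(\{P\colon P(\Omega)=1\}\) of the compact space \(\fP(K)\).

Besides the Riesz representation theorem, we need two consequences of the Hahn--Banach theorem. A real-valued convex function on a vector space has a linear subgradient at every point. A proper convex lower semicontinuous function on a Hausdorff locally convex space equals its biconjugate (Fenchel--Moreau).

\begin{proposition}\label{prop: static}
\begin{enumerate}
\item[\textup{(a)}] If \(\rho\) is a static expectation on \(\Omega\), then \(\rho^*\) is a static penalty, \(\rho^{**}=\rho\), and
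\begin{equation}\label{eq: countable}
\rho^*(P)=\sup_{n\in\N}\big(E^P[f_n]-\rho(f_n)\big),\qquad P\in\fP(\Omega).
\end{equation}
\item[\textup{(b)}] If \(a\) is a static penalty on \(\fP(\Omega)\), then \(a^*\) is a static expectation and \(a^{**}=a\).
\end{enumerate}
\end{proposition}

\begin{proof}
(a). By restricting functions to \(\Omega\), we regard \(\rho\) as a static expectation on \(K\). For \(P\in\fP(K)\), let \(a(P):=\sup_{f\in C(K)}(E^P[f]-\rho(f))\). We claim that
\begin{equation}\label{eq: on K}
\rho(\varphi)=\sup_{P\in\fP(K)}\big(E^P[\varphi]-a(P)\big),\qquad\varphi\in\USA_b(K).
\end{equation}
The inequality \(\rho(\varphi)\ge E^P[\varphi]-a(P)\) holds for continuous \(\varphi\) by definition. It passes to upper semicontinuous \(\varphi\) by continuity from above, and then to all \(\varphi\) by Lemma~\ref{lem: inner} for \(E^P\).

By Lemma~\ref{lem: inner} for \(\rho\), it suffices to prove the reverse inequality for bounded upper semicontinuous \(u\). Let \(\ell\) be a subgradient of \(\rho\) at \(u\) on the vector space of bounded Borel functions on \(K\), so that
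\[
\ell(h)-\rho(h)\le\ell(u)-\rho(u)\qquad\text{for all } h.
\]
Use \(\rho(h)\le\sup h\), replace \(h\) by \(\lambda h\) and let \(\lambda\to\infty\) to get \(\ell(h)\le\sup h\). So \(\ell\) is positive with \(\ell(1)=1\), and by the Riesz theorem \(\ell=E^P\) on \(C(K)\) for some \(P\in\fP(K)\). The display gives \(a(P)\le\ell(u)-\rho(u)\). Approximating \(u\) from above by continuous functions gives \(\ell(u)\le E^P[u]\). Hence \(\rho(u)\le E^P[u]-a(P)\), which proves \eqref{eq: on K}.

The function \(a\) is convex and lower semicontinuous on the compact space \(\fP(K)\), and \(\varphi=0\) in \eqref{eq: on K} yields \(\inf a=0\). As \(\rho(\lambda\1_{K\setminus\Omega})=\rho(0)=0\), \eqref{eq: null} shows that \(a=\infty\) outside \(\fP(\Omega)\). Thus \(a\) is a static penalty on \(\fP(\Omega)\). Extending functions on \(\Omega\) by zero, we read \eqref{eq: on K} as \(\rho=a^*\) on \(\USA_b(\Omega)\). This implies \(\rho^*\le a\), while \(a\le\rho^*\) is trivial. It also shows that \(\rho\) is \(1\)-Lipschitz for the supremum norm, whence \eqref{eq: countable}.

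\smallskip
(b). Clearly \(a^*\) is increasing and convex, and it preserves constants. It is continuous from below by monotone convergence. Let \(C_b(\Omega)\ni\varphi_n\searrow\varphi\in\USA_b(\Omega)\) and \(c<\inf_na^*(\varphi_n)\). The sets \(\{P\colon E^P[\varphi_n]-a(P)\ge c\}\) are nonempty, closed and decreasing, and they lie in a level set of \(a\). They therefore have a common point \(P\), and \(a^*(\varphi)\ge E^P[\varphi]-a(P)\ge c\). So \(a^*\) is a static expectation.

Extend \(a\) by \(+\infty\) to the dual of \(C(K)\) with its weak\(^*\) topology. The extension is proper and convex, and it is lower semicontinuous because its level sets are compact. By the Fenchel--Moreau theorem, for \(P\in\fP(\Omega)\),
\[
a(P)=\sup_{f\in C(K)}\big(E^P[f]-a^*(f)\big)\le a^{**}(P)\le a(P).\qedhere
\]
\end{proof}

\section{The tower property and the proof of the representation theorem}\label{sec: tower}

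Fix \(s\in\bR\). Let \(\Phi\colon\USA_b(\Omega)\to\USA_b(\Omega,\cF_s)\) be the identity on \(\USA_b(\Omega,\cF_s)\), and suppose that \(\Phi_\omega:=\Phi(\cdot)(\omega)\) is a static expectation for every \(\omega\). Since \(\Phi_\omega(\lambda\1_{\Omega\setminus[\omega]_s})=0\), Proposition~\ref{prop: static}(a) and \eqref{eq: null} give
\begin{equation}\label{eq: atom}
\Phi_\omega^*(P)<\infty\quad\Longrightarrow\quad P([\omega]_s)=1.
\end{equation}
As \(\Phi_\omega=\Phi_\omega^{**}\), it follows for every constant \(c\) that
\begin{equation}\label{eq: local}
\varphi=\varphi'+c\ \text{ on }[\omega]_s\quad\Longrightarrow\quad\Phi_\omega(\varphi)=\Phi_\omega(\varphi')+c.
\end{equation}

\begin{proposition}\label{prop: composition}
Let \(\rho\) be a static expectation on \(\Omega\). Then \((\rho\circ\Phi)^{**}=\rho\circ\Phi\) and, for all \(P\in\fP(\Omega)\),
\begin{equation}\label{eq: chain}
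(\rho\circ\Phi)^*(P)=\sup_{\psi\in\USA_b(\Omega,\cF_s)}\big(E^P[\psi]-\rho(\psi)\big)+E^P\big[\Phi_X^*\big(P(\,\cdot\mid\cF_s)\big)\big].
\end{equation}
In particular, \(\rho\circ\Phi=\rho\) if and only if the right-hand side equals \(\rho^*(P)\) for all \(P\).
\end{proposition}

\begin{proof}
\emph{Step 1: The biconjugate.} For \(Q\in\fP(\Omega)\), the functional \(\rho_Q(\varphi):=E^Q[\Phi(\varphi)]\) is a static expectation by bounded convergence. Applying Proposition~\ref{prop: static}(a) to \(\rho\) and then to \(\rho_Q\), we get
\[
\rho(\Phi(\varphi))=\sup_Q\big(\rho_Q(\varphi)-\rho^*(Q)\big)=\sup_{Q}\sup_P\big(E^P[\varphi]-\rho_Q^*(P)-\rho^*(Q)\big).
\]
Thus \(\rho\circ\Phi=b^*\) with \(b(P):=\inf_Q(\rho_Q^*(P)+\rho^*(Q))\). Hence \((\rho\circ\Phi)^*\le b\), and so \(\rho\circ\Phi=b^*\le(\rho\circ\Phi)^{**}\le\rho\circ\Phi\).

\smallskip
\emph{Step 2: The inequality \(\le\) in \eqref{eq: chain}.} Fix \(P\), write \(R_\omega:=P(\,\cdot\mid\cF_s)(\omega)\), and let \(\beta\in[0,\infty]\) be the supremum in \eqref{eq: chain}. By \eqref{eq: countable},
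\[
G(\omega):=\Phi_\omega^*(R_\omega)=\sup_n\big(E^{R_\omega}[f_n]-\Phi(f_n)(\omega)\big),
\]
so \(G\ge0\) is universally measurable. For \(\varphi\in\USA_b(\Omega)\), integrate the inequality \(E^{R_\omega}[\varphi]\le\Phi(\varphi)(\omega)+G(\omega)\) with respect to \(P\). Since \(\Phi(\varphi)\in\USA_b(\Omega,\cF_s)\), this yields
\[
E^P[\varphi]-\rho(\Phi(\varphi))\le E^P[\Phi(\varphi)]-\rho(\Phi(\varphi))+E^P[G]\le\beta+E^P[G].
\]

\emph{Step 3: The inequality \(\ge\) in \eqref{eq: chain}.} By \ref{A2}, \(\Phi(f_n)\) agrees with an \(\cF_s\)-measurable function outside a \(P\)-null set in \(\cF_s\). Giving that function the value \(\|f_n\|_\infty\) on the null set, we obtain a bounded \(\cF_s\)-measurable \(h_n\) with
\[
h_n\ge\Phi(f_n)\ \text{ everywhere},\qquad h_n=\Phi(f_n)\quad P\text{-a.s.}
\]
The functions \(g_n(\omega):=E^{R_\omega}[f_n]-h_n(\omega)\) are bounded and \(\cF_s\)-measurable, and \(\sup_ng_n=G\) holds \(P\)-a.s. Given \(N\in\N\), partition \(\Omega\) into sets \(B_1,\dots,B_N\in\cF_s\) such that \(g_n=\max_{k\le N}g_k\) on \(B_n\). The bounded Borel function
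\[
\xi:=\sum_{n=1}^N\1_{B_n}(f_n-h_n)\qquad\text{satisfies}\qquad E^P[\xi]=E^P\Big[\max_{n\le N}g_n\Big].
\]
Let \(\psi\in\USA_b(\Omega,\cF_s)\) and \(\omega\in B_n\). By \ref{A3}, the functions \(\psi\), \(h_n\) and \(\1_{B_n}\) are constant on \([\omega]_s\). So \eqref{eq: local} gives
\[
\Phi(\psi+\xi)(\omega)=\psi(\omega)+\Phi(f_n)(\omega)-h_n(\omega)\le\psi(\omega).
\]
As \(\rho\) is increasing, we conclude that
\[
(\rho\circ\Phi)^*(P)\ge E^P[\psi+\xi]-\rho(\Phi(\psi+\xi))\ge E^P[\psi]-\rho(\psi)+E^P\Big[\max_{n\le N}g_n\Big].
\]
Take the supremum over \(\psi\) and let \(N\to\infty\). By monotone convergence, \((\rho\circ\Phi)^*(P)\ge\beta+E^P[G]\).

The final assertion follows because both \(\rho\) and \(\rho\circ\Phi\) equal their biconjugates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Under \eqref{eq: rep}, the conditions \ref{E5} and \ref{P7} are the same statement, whatever the class of test functions. Neither is used below, so all choices of \(\cH_t\) are treated at once.

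Suppose for a moment that \(\cE\) satisfies \ref{E1}--\ref{E4} and \ref{E7}, and that
\begin{equation}\label{eq: alpha}
\alpha(t,\omega,\cdot)=\big(\cE_t(\cdot)(\omega)\big)^*\qquad\text{for all }t,\omega.
\end{equation}
Then \eqref{eq: rep} holds by Proposition~\ref{prop: static}(a), so the infimum in \ref{P8} equals \(E^P[\psi]-\cE_t(\psi)(\omega)\). Proposition~\ref{prop: composition} with \(\rho=\cE_t(\cdot)(\omega)\) and \(\Phi=\cE_s\) therefore shows that
\begin{equation}\label{eq: equivalence}
\text{\ref{E6}}\quad\Longleftrightarrow\quad\text{\ref{P8}}.
\end{equation}

(i) \(\Longrightarrow\) (ii): Define \(\alpha\) by \eqref{eq: alpha}. Proposition~\ref{prop: static}(a) gives \eqref{eq: rep}, \ref{P3}--\ref{P5} and
\begin{equation}\label{eq: alpha countable}
\alpha(t,\omega,P)=\sup_n\big(E^P[f_n]-\cE_t(f_n)(\omega)\big).
\end{equation}
This formula yields \ref{P1} by \ref{A1}, and then \ref{P2} by \ref{E1} and \ref{A3}. Finally, \ref{P6} is \eqref{eq: atom}, and \ref{P8} follows from \eqref{eq: equivalence}.

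\smallskip
(ii) \(\Longrightarrow\) (i): By \ref{P4}, \(|\cE(\varphi)|\le\|\varphi\|_\infty\). By \ref{P1}, \ref{A1} and \ref{A2}, \(\cE(\varphi)\) is upper semianalytic on \(\bR\times\Omega\). Now \ref{P2} and \ref{A3} give \ref{E1}. Elements of \(\USA_b(\Omega,\cF_t)\) are constant on \([\omega]_t\), so \ref{P4} and \ref{P6} give \ref{E2}. Proposition~\ref{prop: static}(b) gives \ref{E3}, \ref{E4}, \ref{E7} and \eqref{eq: alpha}. In particular, \(\alpha\) is unique, and \ref{E6} follows from \eqref{eq: equivalence}.

\smallskip
\emph{Fixed times of discontinuity:} Apply \eqref{eq: null} with \(a=\alpha(t,\omega,\cdot)\) and \(B=\{X_s\ne X_{s-}\}\).

\smallskip
\emph{Homogeneity:} The maps \(\varphi\mapsto\varphi\circ\theta_{-t}\) and \(P\mapsto P_t\) are bijections of \(\USA_b(\Omega)\) and \(\fP(\Omega)\), and \(E^{P_t}[\varphi\circ\theta_{-t}]=E^P[\varphi]\). Hence
\[
\varphi\mapsto\cE_0(\varphi\circ\theta_{-t})(\theta_t(\omega))\qquad\text{and}\qquad P\mapsto\alpha(0,\theta_t(\omega),P_t)
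\]
are conjugates of each other, as are \(\cE_t(\cdot)(\omega)\) and \(\alpha(t,\omega,\cdot)\). The first members of these two pairs thus coincide if and only if the second members do.
\end{proof}

\section{Connection to earlier proofs}\label{sec: related}

In \cite{CK}, the equivalence of (i) and (ii) is obtained by quoting \cite{Bartl}, so the comparison to make is with the arguments given there. The proof of \cite[Theorem~2.6]{Bartl} imports the static representation and the compactness of the level sets from \cite[Section~2]{BCK}. It then obtains a countable formula like \eqref{eq: countable} from Prokhorov's theorem and a uniformly continuous Tietze extension, and proves the converse with a minimax theorem. In Proposition~\ref{prop: static}, compactness and countability come for free from \(\fP(K)\) and \(C(K)\), and the single test function \(\lambda\1_{K\setminus\Omega}\) leads back to \(\Omega\).

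The ingredients of Section~\ref{sec: static} are known, and we have only arranged them economically. Lemma~\ref{lem: inner} is the usual proof of Choquet's theorem \cite{Choquet}, as in \cite[Section~30]{Kechris}, run on the region below the graph of a function; a general functional version is in \cite{BCK}. Representing measures are obtained from subgradients in \cite{CKT}. Delbaen \cite{Delbaen} uses a metrizable compactification to study convex increasing functionals on \(C_b\), and notes that continuity from above excludes mass on the added points.

The main simplification concerns the tower property. The right-hand side of \eqref{eq: chain} appears as a penalty for the composition in \cite[Lemma~2.9]{Bartl}. The proof there selects nearly optimal kernels measurably and pastes them, as is done for sublinear expectations in \cite{NVH}. The characterization of the tower property in \cite[Theorem~2.11]{Bartl} is a further result that assumes the analogue of \ref{E5}, and \cite[Theorem~A.1]{CK} adapts it to \(D_t\). Proposition~\ref{prop: composition} takes the place of all three. Two of its devices are familiar from the theory with a reference measure: averaging a conditional functional to get a static one \cite{DS}, and gluing test functions along a partition \cite{DS,FP}. What is new here, to our knowledge, is the use of averaging to avoid measurable selection, and the use of the majorants \(h_n\) to dispense with \ref{E5}.

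\appendix

\section{On the measurability condition}

We first show that \ref{E5} does not follow from the other axioms, for either class of test functions.

\begin{example}\label{ex: non Borel}
Let \(\Omega=C(\bR;\bR)\), and let \(A\subset\bR\) be analytic but not Borel. The function \(L(\omega):=\1_A(\limsup_{r\to-\infty}\omega(r))\) is shift invariant and belongs to \(\USA_b(\Omega,\cF_t)\) for every \(t\). Set
\[
\Gamma(t,\omega):=\big\{\eta\in[\omega]_t\colon\eta\text{ is }L(\omega)\text{-Lipschitz on }[t,\infty)\big\},\qquad\cE_t(\varphi)(\omega):=\sup_{\eta\in\Gamma(t,\omega)}\varphi(\eta).
\]
The sets \(\Gamma(t,\omega)\) are nonempty and compact, the graph of \(\Gamma\) is analytic, and \(\Gamma(t,\omega)=\bigcup_{\eta\in\Gamma(t,\omega)}\Gamma(s,\eta)\) for \(t<s\). Hence \(\cE\) maps into \(\USA_b(\bR\times\Omega)\) and satisfies \ref{E1}--\ref{E4}, \ref{E6} and \ref{E7}. It is homogeneous and has no fixed times of discontinuity. But \(\varphi:=|X_2-X_1|\wedge1\) lies in \(C_b(\Omega)\cap D_0\), and \(\cE_0(\varphi)=L\) is not Borel, since it equals \(\1_A\) on constant paths.
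\end{example}

Theorem~\ref{thm: main} holds with either of the classes \(C_b(\Omega)\) and \(D_t\). Without fixed times of discontinuity, the two choices even describe the same expectations.

\begin{proposition}
Let \(\cE\) satisfy the axioms of a convex expectation except possibly \ref{E5}, and let it have no fixed times of discontinuity. Let \(\alpha\) be its penalty, let \(t\in\bR\), and let \(\cH\) be \(C_b(\Omega)\) or \(D_t\). Then \(\cE_t(\varphi)\) is \(\cF_t\)-measurable for all \(\varphi\in\cH\) if and only if \(\alpha(t,\cdot,\cdot)\) is Borel.
\end{proposition}

\begin{proof}
The map \(X_r\) is continuous at every path without a jump at \(r\). By the continuous mapping theorem, \(P\mapsto E^P[\varphi]\) is therefore continuous on the level sets of \(\alpha(t,\omega,\cdot)\) for each \(\varphi\in\cH\).

Suppose that \(\alpha(t,\cdot,\cdot)\) is Borel and let \(\varphi\in\cH\). The sets \(S_c:=\{(\omega,P)\colon E^P[\varphi]-\alpha(t,\omega,P)\ge c\}\) are Borel with compact \(\omega\)-sections. Such sets have Borel projections to \(\Omega\) \cite[Theorem~28.8]{Kechris}. As \(\{\cE_t(\varphi)>c\}\) is the union of the projections of \(S_{c+1/k}\), \(k\in\N\), the function \(\cE_t(\varphi)\) is Borel. It equals \(\cE_t(\varphi)\circ\kappa_t\), so it is \(\cF_t\)-measurable.

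For \(\cH=C_b(\Omega)\), the converse follows from \eqref{eq: alpha countable}. For \(\cH=D_t\), choose a countable algebra \(V\subset D_t\) over \(\mathbb{Q}\) that contains \(1\) and generates \(\sigma(X_r, r>t)\). By the monotone class theorem, \(V\) separates the finite signed measures on \([\omega]_t\). In the weak topology that \(V\) induces on these measures, the level sets of \(\alpha(t,\omega,\cdot)\) are compact by the first paragraph. Since \(V\) is uniformly dense in its real span, the Fenchel--Moreau theorem gives
\[
\alpha(t,\omega,P)=\sup_{\varphi\in V}\big(E^P[\varphi]-\cE_t(\varphi)(\omega)\big)
\]
on the Borel set \(\{(\omega,P)\colon P([\omega]_t)=1\}\). Outside this set \(\alpha(t,\cdot,\cdot)=\infty\). Hence \(\alpha(t,\cdot,\cdot)\) is Borel.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bartl} D.~Bartl. Conditional nonlinear expectations. \emph{Stochastic Process. Appl.}, 130:785--805, 2020. arXiv:1612.09103.

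\bibitem{BCK} D.~Bartl, P.~Cheridito, and M.~Kupper. Robust expected utility maximization with medial limits. \emph{J. Math. Anal. Appl.}, 471:752--775, 2019.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{BN} J.~Bion-Nadal. Dynamic risk measures: time consistency and risk measures from BMO martingales. \emph{Finance Stoch.}, 12:219--244, 2008.

\bibitem{Bog} V.~I. Bogachev. \emph{Measure Theory}. Springer, 2007.

\bibitem{CDK} P.~Cheridito, F.~Delbaen, and M.~Kupper. Dynamic monetary risk measures for bounded discrete-time processes. \emph{Electron. J. Probab.}, 11:57--106, 2006.

\bibitem{CKT} P.~Cheridito, M.~Kupper, and L.~Tangpi. Representation of increasing convex functionals with countably additive measures. \emph{Studia Math.}, 260:121--140, 2021.

\bibitem{Choquet} G.~Choquet. Forme abstraite du th\'eor\`eme de capacitabilit\'e. \emph{Ann. Inst. Fourier}, 9:83--89, 1959.

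\bibitem{CHK} D.~Criens, C.~Hartmann, and M.~Kupper. An \(L^p\)-variational formula on Wiener space. arXiv:2609.15828, 2026.

\bibitem{CK} D.~Criens and M.~Kupper. Representation theorems for convex expectations and semigroups on path space. arXiv:2503.10572, 2025.

\bibitem{Delbaen} F.~Delbaen. Convex increasing functionals on \(C_b(X)\) spaces. arXiv:2209.08140, 2022.

\bibitem{DS} K.~Detlefsen and G.~Scandolo. Conditional and dynamic convex risk measures. \emph{Finance Stoch.}, 9:539--561, 2005.

\bibitem{FP} H.~F\"ollmer and I.~Penner. Convex risk measures and the dynamics of their penalty functions. \emph{Statist. Decisions}, 24:61--96, 2006.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{NVH} M.~Nutz and R.~van Handel. Constructing sublinear expectations on path space. \emph{Stochastic Process. Appl.}, 123:3100--3121, 2013.

\end{thebibliography}

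\end{document}
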